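# ProbeTree: heavy hitters under deletions in nearly constant memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The BPTree algorithm finds the $\ell_2$ heavy hitters of an insertion-only stream in $O(\epsilon^{-2}\log\epsilon^{-1})$ words. With deletions, $\Theta(\epsilon^{-2}\log n)$ words are necessary and sufficient, but the hard streams are ones whose norm collapses. We ask whether deletions are expensive when it does not.

In an insertion-only stream the final norm is also the peak norm. So BPTree can be read as reporting every item of frequency at least $\epsilon\max_t\|f^{(t)}\|_2$. We achieve this guarantee in strict turnstile streams of length $m$, with no limit on the fraction of insertions that are later deleted, using $O(\epsilon^{-2}\log(\epsilon^{-1}\log(nm)))$ words. The best previous bound we know of is the $O(\epsilon^{-2}\log n)$ of CountSketch. The result extends to every $p\in[1,2]$, with $\epsilon^{-p}$ in place of $\epsilon^{-2}$, and is also new for $p=1$.

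The chaining inequality behind BPTree is false for these streams. We replace it with a deterministic statement about how a walk rises across dyadic intervals. This lets us analyze the algorithm at only a few moments, which are independent of its hash functions.

## 1 Introduction

A stream of updates $(i_t,\Delta_t)\in[n]\times\{-1,1\}$, $t=1,\dots,m$, defines frequency vectors $f^{(t)}=\sum_{s\le t}\Delta_se_{i_s}$. The stream is *insertion-only* if every $\Delta_t=1$, and *strict turnstile* if every $f^{(t)}$ is nonnegative. The $\ell_p$ heavy hitters problem is to report all items with $f_i\ge\epsilon\|f\|_p$ and none with $f_i<\frac\epsilon2\|f\|_p$, where $f$ is the vector at query time.

Suppose for now that $\epsilon$ is constant and $m=\mathrm{poly}(n)$. Braverman, Chestnut, Ivkin, Nelson, Wang and Woodruff [2] showed that $O(1)$ words suffice for $p=2$ in insertion-only streams. Their algorithm, BPTree, carries out an adaptive search within a single pass, which they present as a power of insertion-only streams. In strict turnstile streams the answer is $\Theta(\log n)$ words [5, 10].

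Insertion-only streams have two properties: no coordinate ever decreases, and the norm is largest at the end. The analysis of BPTree rests on the first. The lower bound works by violating the second, since it inserts items with geometrically growing weights and then deletes the large ones. Many streams roughly have the second property without the first. A table of open connections, for example, keeps a steady size while its contents turn over many times.

Which property is responsible for the saving? To separate them, we allow arbitrary deletions and ask for every item with
$$f_i\ \ge\ \epsilon\max_t\|f^{(t)}\|_p .\tag{1}$$
We show that almost all of the saving survives: $O(\log\log n)$ words are enough.

### 1.1 Previous work

For insertion-only streams, Misra and Gries [13] solve the case $p=1$ in $O(1/\epsilon)$ words. For $p=2$, CountSieve [3] uses $O(\epsilon^{-2}\log\epsilon^{-1}\log\log n)$ words, and BPTree [2] removes the last factor. With deletions, CountMin [7] for $p=1$ and CountSketch [5, 10] for $p\le2$ use $O(\epsilon^{-p}\log n)$ words. Jowhari, Sağlam and Tardos [10] proved this optimal.

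Jayaram and Woodruff [9] observed that turnstile lower bounds usually delete nearly everything. They studied streams with $\|I+D\|_p\le\alpha\|f\|_p$, where $I$ and $D$ count all insertions and all deletions. For $\ell_1$ heavy hitters they use $O(\epsilon^{-1}\log(\alpha\epsilon^{-1}\log n))$ words; see also [15]. Their condition limits the total turnover. A multiset of steady size $N$ that receives $m$ updates has $\alpha=m/N$, which can be polynomially large.

Braverman, Garg and Woodruff [4] proved lower bounds for signed streams whose norm never drops by a constant fraction. Error relative to a prefix maximum appears in recent work on adversarial robustness [6]. We know of no earlier algorithm that achieves (1) under unlimited turnover in fewer words than CountSketch, even for $p=1$.

We borrow several ideas. Learning a random label prefix by prefix, in one pass, is from [2]. Lengthening a prefix by a constant factor with two counters is from Indyk, Price and Woodruff [8]. Kallaugher and Price [12] beat linear sketches on restricted turnstile streams by tracking coordinates from a starting time, capping the memory, and arguing that the cap matters only at certain moments. Velusamy and Yu [14] align checks of candidate items with dyadic intervals, in insertion-only streams whose heavy hitters are evenly spread.

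### 1.2 Our contributions

We give an algorithm, ProbeTree, for strict turnstile streams and any fixed $p\in[1,2]$. It uses
$$O\Big(\epsilon^{-p}\log\frac{\log(nm)}{\epsilon\delta}\Big)$$
words. With probability $1-\delta$ it reports every item satisfying (1), and no item below $\frac\epsilon2\|f\|_p$. Theorem 7 proves a stronger statement, in which a peak counts only if it occurs after the item begins its rise. The algorithm is not told the peak norm, and all stored randomness is charged to its space.

For $p=2$ and $\epsilon\delta\le1/\log(nm)$, this is the space bound of BPTree, now with deletions. For $p=1$, it finds the elements with at least $\epsilon N$ copies in a dynamic multiset that never holds more than $N$ elements. Since the output alone can take $\Omega(\epsilon^{-p}\log(\epsilon^pn))$ bits, the bound is optimal up to its logarithmic factor when $m=\mathrm{poly}(n)$ and $\epsilon^{-p}\le n^{0.99}$.

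### 1.3 Overview of approach

BPTree relies on the inequality $\mathbb E\sup_t|\langle Z,f^{(t)}\rangle|\lesssim\|f\|_2$ for random signs $Z$. With deletions this fails even if the right side is the peak norm. Let a stream visit all subsets of $s$ items in Gray code order. Its peak norm is $\sqrt s$, but the supremum is at least $s/2$ for every $Z$. Such noise can be replayed between any two occurrences of a heavy item $H$. We must therefore expect small sketches to be wrong at many times.

ProbeTree trusts a sketch only at times chosen independently of it. A CountSketch with $O(\log\log n)$ rows suggests a short prefix of the random label of $H$. On a randomly chosen dyadic interval, a *probe* watches the items with that prefix. If $H$ rises there, two counters reveal a longer prefix, which is passed to a probe on a random subinterval. The rise shrinks by a fixed factor at each level, while the noise shrinks doubly exponentially. After $O(\log\log n)$ levels the label is complete.

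The remaining difficulty is to keep $H$, because probes return many items that are wrong or that later vanish. We store each item with its exact change since it was found. Frequencies are nonnegative, so this change is a lower bound on the frequency *with certainty*. An item is rechecked only at the dyadic round-ups of the time it was stored.

This schedule has two consequences. The item $H$ faces only logarithmically many checks. Also, at any fixed time, every stored item was last checked at one of logarithmically many fixed times, and was provably large then. So we can take a union bound over a small fixed set of items, whatever errors occurred earlier.

## 2 Preliminaries

Streams are strict turnstile and fixed in advance. We assume that $n$ and an upper bound $m$ on the length are known. Put $L=\lceil\log_2\max\{n,m,2\}\rceil$. A word has $\Theta(L)$ bits. Throughout, $0<\epsilon,\delta\le1/2$ and $k=\lceil\epsilon^{-p}\rceil$.

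**Checkpoints.** A *dyadic interval* is a set of times $(c2^j,(c+1)2^j]\subseteq(0,2^L]$ with $c,j$ nonnegative integers. Every interval in $(0,2^L]$ is a disjoint union of at most $2L$ dyadic intervals. For $0\le t\le2^L$ define
$$C(t)=\{2^j\lceil t/2^j\rceil:0\le j\le L\},\qquad B(t)=\{2^j\lfloor t/2^j\rfloor:0\le j\le L\}.$$
Both sets contain $t$. We call the elements of $C(t)$ the *checkpoints* of $t$. They have three properties.

- **(C1)** If $s\le t$, every checkpoint of $s$ that is at least $t$ is a checkpoint of $t$.
- **(C2)** If $1\le s\le t$, the last checkpoint of $s$ that is at most $t$ lies in $B(t)$.
- **(C3)** If $(s,t]$ is dyadic and $t'\in(s,t]$, then $C(t)\subseteq C(t')$ and $C(s)\setminus\{s\}\subseteq C(t)$.

Property (C1) is immediate. For (C2), take the largest $j\le L$ such that $[s,t]$ contains a multiple of $2^j$. That multiple is unique, so it is both the round-up of $s$ and the round-down of $t$. For (C3), let $t-s=2^\ell$. The times $t$ and $t'$ have the same round-ups for $j\ge\ell$, and $t$ rounds to itself for $j\le\ell$. A checkpoint of $s$ other than $s$ is a multiple of $2^\ell$, hence at least $t$, and (C1) applies.

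**Counts.** A *count* for item $i$ at time $t$ is a number $c=f_i^{(t)}-\beta$ with $\beta\ge0$. We call $\beta$ its *base*; the algorithm knows $c$ but not $\beta$. The net change of $f_i$ since any earlier time is a count, because frequencies are nonnegative. Adding later updates of $i$ to a count leaves its base unchanged. Every count satisfies $c\le f_i^{(t)}$.

**Sketches.** Let $z_{\mathrm{tail}}$ be $z$ with its $k$ largest entries in magnitude set to zero. Every remaining entry has magnitude at most $k^{-1/p}\|z\|_p$, so
$$\|z_{\mathrm{tail}}\|_2\le k^{1/2-1/p}\|z\|_p\le\epsilon\sqrt k\,\|z\|_p.\tag{2}$$

**Lemma 1** (known). *Let $z$ be an integer vector given by at most $m$ unit updates, of dimension $2^{O(L)}$, and let $0<\rho<1/2$.*

*(a) [5, 10] CountSketch, in $O(k\log\rho^{-1})$ words, gives estimates such that each fixed coordinate satisfies $|\hat z_i-z_i|\le\|z_{\mathrm{tail}}\|_2/(64\sqrt k)$ with probability at least $1-\rho$. By (2), this error is at most $\epsilon\|z\|_p/64$.*

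*(b) [1, 11] A sketch of $O(\log\rho^{-1})$ words gives $\hat\nu$ with $0.9\|z\|_p\le\hat\nu\le\|z\|_p$ with probability at least $1-\rho$.*

## 3 Algorithm and analysis

Section 3.1 describes the algorithm and states the combinatorial theorem that replaces chaining. Section 3.2 proves that theorem. Sections 3.3 and 3.4 show how a heavy item is identified and how room is kept for it. Section 3.5 combines the parts.

### 3.1 Description of the algorithm

Let $q$ be the least power of two that is at least $32L/(\epsilon^2\delta)$, and put $Q=q^5$. All sketches use $\rho=Q^{-17}$. If $n\le Q^{16}$, the sketches of Lemma 1 and a union bound over all items already solve the problem within the claimed space. So assume $n>Q^{16}$.

**Labels.** Put $r_1=16\log_2Q$ and $r_{d+1}=r_d+\lfloor r_d/4\rfloor$. Let $R$ be the first index with $r_R\ge\log_2n$. Then $R=O(\log L)$, $R\le L$, and $r_d\ge(4d+12)\log_2Q$.

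Identify $[n]$ with a subset of the field of order $2^{r_R}$. The *label* of $i$ is $h(i)=\lambda i$, for a uniformly random nonzero $\lambda$. Let $h_d(i)$ be its first $r_d$ bits, and let $\phi_d(i)$ be the integer formed by the next $r_{d+1}-r_d$ bits. Labels are distinct, and for $i\ne j$,
$$\Pr(h_d(i)=h_d(j))\le2^{-r_d}.\tag{3}$$
Independently, choose 4-wise independent uniform signs $Z_i$.

**Scales and draws.** A *scale* is a number $\sigma\in\{1,2,4,\dots,2^L\}$, used as a guess for the peak norm. Given $\sigma$, write $\gamma_d=\sigma/Q^d$.

To *draw an interval* at time $t$ inside $I$, mark each dyadic interval $(t,t']\subseteq I$ independently with probability $q^{-2}$, and take the longest marked one, if any. Every probe uses its own fresh coins for this.

A probe receives a depth $d$, a dyadic interval, a prefix $\pi$ of length $r_d$, and a scale. It has one *slot*, which can hold an item, a count, and the time at which the item was admitted. It runs at most one child at a time.

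> **Algorithm 1.** $\mathsf{Probe}(d,(a,b],\pi,\sigma)$
>
> If $d=R$, return the item with label $\pi$, if there is one, with its net change over $(a,b]$ as its count.
>
> Otherwise, start with $X=Y=0$ and an empty slot. For $t=a+1,\dots,b$:
>
> 1. If $h_d(i_t)=\pi$, add $Z_{i_t}\Delta_t$ to $X$ and $Z_{i_t}\phi_d(i_t)\Delta_t$ to $Y$. Update the slot's count and the running child.
> 2. If $t$ is a checkpoint of the occupant's admission time and its count is below $\gamma_{d+1}/2$, empty the slot.
> 3. If $\gamma_{d+1}\le1$, $\Delta_t=1$ and $h_d(i_t)=\pi$, *offer* $i_t$ with count 1. If a child ends at $t$, offer its output. An offer with count at least $\gamma_{d+1}/2$ is admitted if the slot is empty. If the slot holds the same item, keep the larger count. Ignore all other offers.
> 4. If $\gamma_{d+1}>1$ and no child is running, draw an interval $J$ inside $(a,b]$. If one is drawn, $X\ne0$, and the integer $z$ nearest to $Y/X$ is a possible value of $\phi_d$, start $\mathsf{Probe}(d+1,J,\pi z,\sigma)$. Here $\pi z$ is $\pi$ followed by the bits of $z$.
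>
> Return the occupant, if any, with its count.

The main algorithm keeps sketches of $f$ that give $\hat f_i$ and $\hat\nu$, and a second, independent copy of them for the query. It also keeps an independent CountSketch of the vector $x$, of dimension $2^{r_1}=Q^{16}$, defined by
$$x_\pi=\sum_{i:\,h_1(i)=\pi}Z_if_i .$$

Finally, it keeps a table with room for $K+1$ entries, where $K=1024k(\log_2Q+2)$. An entry is keyed by an item $i$ and a scale $\sigma$. It stores a count $c$, an estimate $v$, and its admission time. The entry *passes a test* if, at the current time,
$$c\ge\frac{\sigma}{2Q},\qquad\hat\nu\le\sigma,\qquad\hat f_i\ge\frac{\epsilon\sigma}8.\tag{4}$$
Whenever an entry passes a test, we set $v\leftarrow\hat f_i$ and remove all entries whose scale is smaller than its count $c$.

> **Algorithm 2.** $\mathsf{ProbeTree}$
>
> At each time $t$:
>
> 1. Update the sketches and the running probes. Add $\Delta_t$ to $c$ and $v$ in every entry for $i_t$. Remove entries with $v<\epsilon\sigma/8$.
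> 2. Test each entry for which $t$ is a checkpoint of its admission time. Remove those that fail.
> 3. If $\Delta_t=1$, offer $i_t$ with count 1 at every scale $\sigma\le Q$. Offer the outputs of the depth-1 probes ending at $t$, at their scale. If an offer's key is already present, keep the larger count and change nothing else. Otherwise, if there is room, test the offer and admit it if it passes.
> 4. If no probe is running, draw an interval $J$ inside $(0,2^L]$ and choose a uniformly random scale $\sigma$. If an interval is drawn and $\sigma>Q$, start $\mathsf{Probe}(1,J,\pi,\sigma)$ for each of the $257k$ prefixes $\pi$ with largest $|\hat x_\pi|$.
>
> At a query, use the second copy of the sketches. Report the items in the table with $\hat f_i\ge\frac34\epsilon\hat\nu$, together with these estimates. If $f=0$, report nothing.

A probe helps only if the frequency of $H$ rises across its interval, and the rise is still visible at every later check. The following theorem supplies many such intervals, however the frequency oscillates.

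**Theorem 2.** *Let $0\le a<b\le2^L$, and let $y:\{a,\dots,b\}\to\mathbb Z$ satisfy $|y(t)-y(t-1)|\le1$. Let $N,\gamma$ be positive integers with $y(b)\ge y(a)+2LN\gamma$. Then $(a,b]$ contains $N$ disjoint dyadic intervals $(s,t]$, each satisfying*

*(i) $y(s)+\gamma\le y(a)+2LN\gamma$, and*

*(ii) $y(e)\ge y(s)+\gamma$ for every $e\in C(t)$ with $e\le b$.*

### 3.2 Proof of Theorem 2

Define
$$u(t)=\min\{y(e):e\in C(t),\ e\le b\},\qquad w(t)=\max\{y(a),u(a),u(a+1),\dots,u(t)\}.$$
We have $u(t)\le y(t)$ and $u(b)=y(b)$. By (C1),
$$u(t-1)\ge\min\{y(t-1),u(t)\}\ge u(t)-1.$$
So $w$ is nondecreasing with steps of size at most 1. Also $w(a)=y(a)$ and $w(b)\ge y(b)$.

For $0\le j\le N$, let $t_j$ be the first time at which $w$ equals $y(a)+2Lj\gamma$. Split each $(t_{j-1},t_j]$ into at most $2L$ dyadic intervals. One of them, say $(s,t]$, has $w(t)-w(s)\ge\gamma$. We show that it satisfies (i) and (ii).

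Since $w(t)>w(s)$, we have $w(t)=u(t')$ for some $t'\in(s,t]$. The first part of (C3) gives
$$y(e)\ge w(t)\quad\text{for all }e\in C(t),\ e\le b.$$
By the second part of (C3), every checkpoint $e\le b$ of $s$ other than $s$ has $y(e)\ge w(t)>w(s)\ge u(s)$. The minimum defining $u(s)$ is therefore attained at $s$, and
$$y(s)=u(s)\le w(s)\le w(t)-\gamma .$$
This proves (ii). It also proves (i), because $w(t)\le w(t_N)=y(a)+2LN\gamma$. ∎

### 3.3 Identifying a heavy item

For the analysis, imagine that each probe marks all dyadic subintervals of its interval in advance. Likewise, the main algorithm marks all dyadic intervals and assigns each one a scale in advance.

**Lemma 3.** *Fix $q^4$ disjoint dyadic intervals inside the interval of a probe with $d<R$ and $\gamma_{d+1}>1$. With probability at least $1-2/q$, one of them is marked and lies in no larger marked interval. The same holds for the main algorithm, even if the interval must also carry a prescribed scale. Such an interval $(s,t]$ is drawn at time $s$, provided $s$ is later than the start of the procedure.*

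*Proof.* The probability that none is marked, with the prescribed scale if there is one, is at most $\exp(-q^2/(L+1))\le1/q$. Otherwise let $J=(s,t]$ be the first that is. At most $L$ dyadic intervals properly contain $J$, and none of them belongs to the given family. So their marks are independent of the choice of $J$, and one of them is marked with probability at most $Lq^{-2}\le1/q$.

A child still running in step 4 of time $s$ would have a marked interval properly containing $J$. So would a longer draw at time $s$. ∎

The interval chosen in this proof depends only on the marks and scales of that procedure. It is independent of $h$, $Z$, the sketches, and the coins of the children.

**Lemma 4** (Probe correctness). *Let $\gamma=\gamma_d>1$, and let $(a,b]$ be dyadic. Suppose that $\|f^{(t)}\|_2\le\sigma$ for $a\le t\le b$, and that $f_H^{(b)}-f_H^{(a)}\ge\gamma$. With probability at least $1-4(R-d)/q$ over $h$, $Z$ and its coins, $\mathsf{Probe}(d,(a,b],h_d(H),\sigma)$ returns $H$ with a count whose base is at most $f_H^{(a)}+\gamma/2$.*

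*Proof.* Write $y(t)=f_H^{(t)}$. We use downward induction on $d$. For $d=R$ the probe returns $H$ with base $y(a)$.

Let $d<R$ and $\gamma'=\gamma_{d+1}$. We first find a time $t\in(a,b]$, depending only on the stream and this probe's marks, at which the following holds:

> $(\ast)$ $H$ is offered at time $t$ with a base $\beta\le y(a)+\gamma/2$, and $y(e)-\beta\ge\gamma'/2$ for all $e\in C(t)$ with $e\le b$.

*Case $\gamma'\le1$.* Let $t-1$ be the last time in $[a,b]$ with $y\le y(a)$. The update at $t$ inserts $H$, so $H$ is offered with base $y(a)$. Since $y\ge y(a)+1$ on $[t,b]$, statement $(\ast)$ holds with certainty.

*Case $\gamma'>1$.* Now $\gamma'$ and $\gamma/4$ are integers. Let $a'$ be the last time in $[a,b]$ with $y\le y(a)+\gamma/4$. Then $y(a')=y(a)+\gamma/4$, and $y\ge y(a)+\gamma/4$ on $[a',b]$. We have $2Lq^4\gamma'=2L\gamma/q\le\gamma/4$. So Theorem 2 gives $q^4$ disjoint dyadic intervals $(s,t]\subseteq(a',b]$ with
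$$y(s)+\gamma'\le y(a)+\gamma/2,\qquad y(e)\ge y(s)+\gamma'\quad(e\in C(t),\ e\le b).\tag{5}$$
By Lemma 3, one of them is drawn, except with probability $2/q$. Condition on the marks and call it $J=(s,t]$.

Put $g=f^{(s)}-f^{(a)}$, so that $\|g\|_2\le2\sigma$ and $g_H\ge\gamma/4$. Let $S$ be the set of $i\ne H$ with $h_d(i)=h_d(H)$. At time $s$,
$$X-Z_Hg_H=\sum_{i\in S}Z_ig_i,\qquad Y-\phi_d(H)X=\sum_{i\in S}Z_ig_i\,(\phi_d(i)-\phi_d(H)).$$
The signs are pairwise independent and independent of $h$, and $0\le\phi_d<2^{r_d/4}$. By (3), each sum has second moment at most
$$2^{r_d/2}\cdot2^{-r_d}\cdot4\sigma^2\le4\sigma^2Q^{-2d-6}=4\gamma^2Q^{-6}.$$
Except with probability $2048Q^{-6}\le1/q$, both sums are below $\gamma/16$ in magnitude. Then $|X|>3\gamma/16$ and $|Y/X-\phi_d(H)|<1/3$. So the child on $J$ receives the prefix $h_{d+1}(H)$.

Apply the induction hypothesis to a probe on $J$ that is given this prefix and uses the child's coins. We take a union bound with the previous event and do not condition on it. Except with probability $4(R-d-1)/q$, that probe returns $H$ with base at most $y(s)+\gamma'/2$. Together with (5), this gives $(\ast)$.

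*The slot.* Suppose an item $i\ne H$ occupies the slot when the offer in $(\ast)$ arrives. By (C2), it was last checked or admitted at some time $u\in B(t)\cap(a,b]$. Its count was then at least $\gamma'/2$, so $f_i^{(u)}\ge\gamma'/2$. Given $t$, this puts $i$ in a fixed set of at most
$$(L+1)(2\sigma/\gamma')^2=4(L+1)Q^{2d+2}$$
items. Every occupant also satisfies $h_d(i)=h_d(H)$. By (3), the probability that any item other than $H$ in the fixed set does so is at most $4(L+1)Q^{2d+2}Q^{-4d-12}\le1/q$.

Otherwise the slot holds $H$ after the offer, with base at most $\beta$. By (C1), all its remaining checks occur at times in $C(t)$, even if it was admitted earlier. It survives them by $(\ast)$, and later offers can only lower its base. The total failure probability is at most $4(R-d)/q$. ∎

The next lemma provides the prefix for the first probe.

**Lemma 5.** *Fix a time at which $\|f\|_p\le\sigma$ and $f_H\ge\epsilon\sigma/4$. With probability at least $1-1/q$, the prefix $h_1(H)$ is among the $257k$ prefixes with largest $|\hat x_\pi|$.*

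*Proof.* Let $g=f_{\mathrm{tail}}$ and $G=\epsilon\sigma\sqrt k$, so that $\|g\|_2\le G$ by (2). Form $x'$ from $g$ in the same way that $x$ is formed from $f$. Then
$$\|x'\|_2^2-\|g\|_2^2=\sum_{i\ne j}\mathbf 1(h_1(i)=h_1(j))\,Z_iZ_jg_ig_j.$$
By 4-wise independence and (3), this has second moment at most $2Q^{-16}G^4$. So $\|x'\|_2\le2G$ except with probability $Q^{-16}$.

The vectors $x$ and $x'$ differ in at most $k$ coordinates, so in that case $\|x_{\mathrm{tail}}\|_2\le2G$. This has two consequences. First, at most $k+256k$ prefixes have $|x_\pi|\ge\epsilon\sigma/8$. Second, by Lemma 1(a), all $Q^{16}$ estimates have error at most $\epsilon\sigma/32$, except with probability $1/Q$.

The difference $x_{h_1(H)}-Z_Hf_H$ has second moment at most $Q^{-16}\sigma^2$. Hence $|x_{h_1(H)}|\ge3\epsilon\sigma/16$, except with probability $256\epsilon^{-2}Q^{-16}$. When all these events hold, every prefix whose estimate is at least as large in magnitude as that of $h_1(H)$ has $|x_\pi|\ge\epsilon\sigma/8$. The failure probabilities sum to less than $1/q$. ∎

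### 3.4 Keeping room in the table

Call a time $u$ *accurate* if, at that time, the first copy of the sketches satisfies
$$0.9\|f\|_p\le\hat\nu\le\|f\|_p,\qquad|\hat f_i-f_i|\le\frac{\epsilon\|f\|_p}{64}\ \text{ for all $i$ with }f_i>0\text{ and }f_i\ge\frac{\|f\|_p}{4Q}.$$
This concerns at most $16Q^2$ items, and they are determined by the stream alone. So a fixed time is inaccurate with probability at most $(16Q^2+1)\rho$.

Suppose an entry $(i,\sigma)$ passes a test at an accurate time $u$. By (4), $\|f^{(u)}\|_p\le2\sigma$ and $f_i^{(u)}\ge c\ge\sigma/(2Q)$. So $i$ is one of the items whose estimate is accurate. Between tests, $v$ follows the updates exactly, and the entry is removed if $v<\epsilon\sigma/8$. Therefore, until the entry is next tested or removed,
$$|v-f_i|\le\epsilon\sigma/32\qquad\text{and}\qquad f_i\ge\epsilon\sigma/16.\tag{6}$$

**Lemma 6.** *If all times in $B(t)$ are accurate, then the table has at most $K$ entries throughout step 3 of time $t$.*

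*Proof.* Fix a moment in that step. By (C2), each entry present passed its last test at a time in $B(t)$, so (6) has held for it since then.

Consider the entries of one scale $\sigma$, and let $u$ be the latest of their last test times. Each of their items had frequency at least $\epsilon\sigma/16$ at time $u$, and $\|f^{(u)}\|_p\le2\sigma$. So there are at most $(32/\epsilon)^p\le1024k$ of them.

Next consider entries $(i,\sigma)$ and $(i',\sigma')$, last tested at times $u$ and $u'$. We claim that $\sigma'\le2Q\sigma$.

- If $u'\le u$, then $\epsilon\sigma'/16\le f_{i'}^{(u)}\le\|f^{(u)}\|_p\le2\sigma$. So $\sigma'\le32\sigma/\epsilon\le2Q\sigma$.
- If $u'>u$, then the first entry was present when the second passed a test with count at least $\sigma'/(2Q)$. It was not removed, so $\sigma\ge\sigma'/(2Q)$.

Hence at most $\log_2Q+2$ different scales are present. ∎

### 3.5 The complete heavy hitters algorithm

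**Theorem 7.** *Fix $p\in[1,2]$. ProbeTree makes one pass and uses $O\big(\epsilon^{-p}\log\frac{\log(nm)}{\epsilon\delta}\big)$ words. For every strict turnstile stream and every fixed query time $T$, the following hold with probability at least $1-\delta$.*

*(a) It reports every item $H$ for which some time $0\le\tau<T$ satisfies*
$$f_H^{(T)}-f_H^{(\tau)}\ \ge\ \epsilon\max_{\tau\le t\le T}\|f^{(t)}\|_p\ >\ 0.$$

*(b) Every reported item has $f_i^{(T)}\ge\frac\epsilon2\|f^{(T)}\|_p$, and its estimate has error at most $\frac\epsilon{64}\|f^{(T)}\|_p$.*

Taking $\tau=0$ in (a) gives the guarantee (1).

*Proof.* The sketches and the table use $O(k\log q)$ words. At most $257kR$ probes run at once, and each uses $O(1)$ words. The functions $h$ and $Z$ use $O(1)$ words, and marks are never stored. Since $R=O(\log q)$, the space bound holds on every execution.

Fix $H$ and $\tau$ as in (a), and write $y(t)=f_H^{(t)}$. Let $M\ge1$ be the maximum in (a), and let $\sigma$ be the scale with $M\le\sigma<2M$. We first find a time $t\in(\tau,T]$, independent of the sketches, at which the following holds:

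> $(\ast\ast)$ $H$ is offered at time $t$ and scale $\sigma$, with a base $\beta$ such that $y(e)-\beta\ge\sigma/(2Q)$ for all $e\in C(t)$ with $e\le T$. Moreover, $y\ge\epsilon\sigma/4$ on $[t,T]$.

*Case $\sigma\le Q$.* Let $t-1$ be the last time in $[\tau,T]$ with $y\le y(\tau)+\epsilon M/2$. The update at $t$ inserts $H$, which is offered with base $y(t-1)$. On $[t,T]$ we have $y\ge y(t-1)+1$ and $y>\epsilon M/2\ge\epsilon\sigma/4$. So $(\ast\ast)$ holds.

*Case $\sigma>Q$.* Here $\epsilon M\ge4$. Let $a$ be the last time in $[\tau,T]$ with $y\le y(\tau)+\lceil\epsilon M/2\rceil$. Equality holds at $a$, so $y\ge\epsilon\sigma/4$ on $[a,T]$. Also
$$y(T)-y(a)\ge\epsilon M/2-1\ge\epsilon\sigma/8\ge2Lq^4\gamma_1.$$
Theorem 2 gives $q^4$ disjoint dyadic intervals $(s,t]\subseteq(a,T]$ such that $y(e)\ge y(s)+\gamma_1$ for all $e\in C(t)$ with $e\le T$.

By Lemma 3, one of them is drawn with scale $\sigma$, except with probability $2/q$. Condition on the main algorithm's marks and scales. By Lemma 5 at time $s$, a probe is started there with prefix $h_1(H)$, except with probability $1/q$. Since $\|f\|_2\le\|f\|_p\le\sigma$ on $[\tau,T]$, Lemma 4 applies. Except with probability $4(R-1)/q$, a probe with this prefix returns $H$ with base at most $y(s)+\gamma_1/2$. As $\gamma_1/2=\sigma/(2Q)$, this gives $(\ast\ast)$.

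*Retention.* Except with probability $2(L+1)(16Q^2+1)\rho\le1/q$, all times up to $T$ in $B(t)\cup C(t)$ are accurate. Assume this and $(\ast\ast)$.

At each $e\in C(t)$ with $e\le T$, we have $\hat\nu\le M\le\sigma$. We also have $y(e)\ge\epsilon\sigma/4\ge\|f^{(e)}\|_p/(4Q)$, so $\hat f_H\ge\epsilon\sigma/4-\epsilon\sigma/64$. An entry $(H,\sigma)$ with base at most $\beta$ therefore satisfies (4) at all these times, including $t$.

By Lemma 6, the table has room when the offer arrives. Afterwards it contains an entry $(H,\sigma)$ with base at most $\beta$, either newly admitted or already present. In both cases its last test was at a time in $B(t)$. None of the three removal rules can apply to it up to time $T$:

- Its later tests occur at times in $C(t)$, by (C1), and it passes them.
- By (6), its estimate satisfies $v\ge\epsilon\sigma/4-\epsilon\sigma/32>\epsilon\sigma/8$.
- Every count at a time in $[\tau,T]$ is at most $M\le\sigma$, so no passed test removes it.

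Thus $H$ is in the table at time $T$, except with probability $4R/q\le\epsilon^2\delta/8$. Each item covered by (a) has $f_H^{(T)}\ge\epsilon\|f^{(T)}\|_p$, so there are at most $\epsilon^{-2}$ of them. All are in the table with probability at least $1-\delta/8$.

*The query.* The second copy of the sketches is independent of the table. Except with probability $(K+2)\rho\le\delta/2$, it meets the bounds of Lemma 1 for the norm and for all items in the table. Then every item in the table with $f_i\ge\epsilon\|f\|_p$ is reported. Every reported item has
$$f_i\ge\big(\tfrac34\cdot0.9-\tfrac1{64}\big)\epsilon\|f\|_p\ge\tfrac\epsilon2\|f\|_p .\qquad∎$$

When the norm does not collapse, we recover the usual form of the problem.

**Corollary 8.** *Let $\alpha\ge1$ be given, and suppose that $\|f^{(t)}\|_p\le\alpha\|f^{(T)}\|_p$ for all $t\le T$. Then the $\ell_p$ heavy hitters problem at time $T$ can be solved with probability $1-\delta$ in $O\big((\alpha/\epsilon)^p\log\frac{\alpha\log(nm)}{\epsilon\delta}\big)$ words.*

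*Proof.* Run ProbeTree with parameter $\epsilon/\alpha$. Every item with $f_i^{(T)}\ge\epsilon\|f^{(T)}\|_p>0$ satisfies Theorem 7(a) with $\tau=0$. Among the reported items, keep those with $\hat f_i\ge\frac34\epsilon\hat\nu$. The last paragraph of the proof above applies unchanged. ∎

## 4 Conclusion

For constant $\epsilon$ and $m=\mathrm{poly}(n)$, heavy hitters take $O(1)$ words without deletions and $\Theta(\log n)$ words in general strict turnstile streams. We have shown that $O(\log\log n)$ words suffice as long as the norm stays within a constant factor of its peak at query time. Apart from that factor of $\log\log n$, the gap is due to the collapse of the norm. The one-pass adaptivity of BPTree needs neither monotone coordinates nor control of a Bernoulli process at all times.

Three questions remain. We do not know whether the $\log\log$ factor is necessary. Our counts are lower bounds only because frequencies are nonnegative, so the case of signed vectors is open. Finally, our update time is a large polynomial in $\log(nm)/(\epsilon\delta)$, because step 4 scans all short prefixes, and we do not obtain the tail version of the guarantee. BPTree is better in both respects, and it would be interesting to match it under deletions.
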